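\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Lc}{\mathcal L}
\newcommand{\irm}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\begin{document}
\title{Sharp consistency conditions for the MUSIC and G-MUSIC DoA estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the MUSIC and G-MUSIC direction of arrival (DoA) estimators when the number $M$ of sensors and the number $N$ of snapshots grow proportionally. Vallet, Mestre and Loubaton proved consistency and asymptotic normality for two particular source geometries, assuming that the signal eigenvalues stay strictly above the phase transition threshold. We replace these hypotheses by sharp ones. For a fixed number of sources with arbitrary spacings, powers and correlations, we give a necessary and sufficient condition for G-MUSIC to be consistent, and we show that a central limit theorem holds whenever it is. Inside a beamwidth, this yields the resolution limits of both methods. For widely spaced sources, we show that MUSIC remains consistent at the threshold and slightly below it. It breaks down in a window of width $(\log N)^{-1/2}$ under the threshold, where we compute its probability of success and its non-Gaussian limit law.
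\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ubspace} methods such as MUSIC \cite{schmidt} estimate the directions of arrival (DoA) of $K$ sources from the leading eigenvectors of a sample correlation matrix. These eigenvectors are biased when the number $N$ of snapshots is comparable to the number $M$ of sensors. G-MUSIC \cite{mestre,hachem} compensates for the bias by reweighting them.

Vallet, Mestre and Loubaton \cite{vml} compared the two methods in this regime. They worked under the \emph{separation condition}: the signal eigenvalues $\lambda_1\ge\dots\ge\lambda_K$, in units of the noise power, converge to finite limits strictly above the limit of $\sqrt c$, where $c=M/N$. For fixed DoA, they proved that both methods have error $o(1/N)$ and are asymptotically Gaussian. For two uncorrelated sources of equal power whose spacing is a fixed multiple of $1/N$, they proved that G-MUSIC keeps these properties while MUSIC in general does not \cite[Th.~5--8]{vml}.

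These results leave open where each method stops working. The present paper addresses that question as follows.
\begin{itemize}
\item For arbitrary spacings, powers and correlations, G-MUSIC resolves a source \emph{if and only if} $N^{1/3}(\lambda_K-\sqrt c)\to\infty$ and an explicit deterministic quantity $\rho_k$ tends to zero (Theorem~\ref{th:G}). The central limit theorem (CLT) of \cite{vml} then holds with no further hypothesis (Theorem~\ref{th:Gclt}).
\item For a cluster of sources with comparable powers and spacings of order $\alpha/M$, $\alpha\to0$, G-MUSIC succeeds if and only if $\lambda_K\alpha^2\gg N^{-1/2}$. The transition for MUSIC is at $\lambda_K\alpha^2\asymp1$ (Theorem~\ref{th:cluster}). In particular, for a fixed $\lambda_K$ above the threshold, G-MUSIC resolves exactly the spacings much larger than $N^{-5/4}$.
\item For fixed DoA, MUSIC does not need the separation condition. It has error $o(1/N)$ as soon as $\lambda_K\ge\sqrt c-o((\log N)^{-1/2})$, and this cannot be weakened (Theorem~\ref{th:M}). Below the threshold its limit law is of Student type, with an explicit outlier probability (Theorem~\ref{th:Mlaw}).
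\end{itemize}

\subsection{Problem formulation and previous works}

We use the conditional model of \cite{vml}. The $M\times N$ data matrix is
\[
Y=AS+W,\qquad A=[a(\theta_1),\dots,a(\theta_K)],\qquad a(\theta)=M^{-1/2}(1,e^{\irm\theta},\dots,e^{\irm(M-1)\theta})^T .
\]
The matrix $S$ is deterministic and $P=SS^*/N$ is positive definite. The noise $W$ has i.i.d.\ circular Gaussian entries of known variance, normalized to $1$. The number $K$ is fixed, and $c=M/N$ tends to some $c_\infty\in(0,\infty)$. The DoA are distinct points of the circle. Both the DoA and $P$ may depend on $N$.

Let $\lambda_1\ge\dots\ge\lambda_K>0$ be the nonzero eigenvalues of $APA^*$ and let $U=[u_1,\dots,u_K]$ contain orthonormal eigenvectors. Put
\[
\Lambda=\diag(\lambda_j),\qquad \Pi=I-UU^*,\qquad \delta_j=\lambda_j-\sqrt c,\qquad \bar\delta_j=\min(\delta_j,1).
\]
The DoA are the zeros of $\eta(\theta)=\|\Pi a(\theta)\|^2$. Let $\Sigma=Y/\sqrt N$. The eigenvalues of $\Sigma\Sigma^*$ are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, and $\hat U=[\hat u_1,\dots,\hat u_K]$ contains its leading eigenvectors. Define
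\[
x_\pm=(1\pm\sqrt c)^2,\qquad \phi(w)=\frac{(w+1)(w+c)}{w}=x_++\frac{(w-\sqrt c)^2}{w},\qquad h(w)=\frac{w^2-c}{w(w+c)} .
\]
For $z\notin[x_-,x_+]$, let $w(z)$ be the solution of $\phi(w)=z$ with $|w|>\sqrt c$. The MUSIC and G-MUSIC cost functions are
\[
\hat\eta^{(t)}(\theta)=1-\sum_{j=1}^K|a(\theta)^*\hat u_j|^2,\qquad
\hat\eta(\theta)=1-\sum_{j=1}^K\frac{|a(\theta)^*\hat u_j|^2}{\hat h_j},\qquad \hat h_j=h(w(\hat\lambda_j)).
\]
The second is defined only when $\hat\lambda_K>x_+$. Its weights use the ratio $M/N$ itself rather than its limit. As in \cite{vml}, the estimates $\hat\theta_k^{(t)}$ and $\hat\theta_k$ minimize these functions over an arc $\Ic_k$ around $\theta_k$.

The breakdown of the two methods was examined through random matrix predictions and simulations in \cite{johnson}. Their probability of resolution was approximated in \cite{schenck} by means of a CLT for the cost functions. The first-order analysis of \cite{vml} was carried over to ESPRIT in \cite{wang}, still under the separation condition. For a fixed array, the inverse fourth power law for two-source MUSIC goes back to Kaveh and Barabell \cite{kaveh}. Nonasymptotic upper bounds for multi-snapshot MUSIC and ESPRIT with clustered sources are given in \cite{li,huang}. We know of no earlier necessary and sufficient condition for G-MUSIC, and of no earlier determination of the MUSIC transition under the threshold.

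On the random matrix side, the critical scale $N^{-1/3}$ is due to Baik, Ben Arous and P\'ech\'e \cite{bbp}, and the first-order limits for the present model are in \cite{bgn}. Fluctuations of outlier eigenvectors are studied in \cite{bdw} for signal-plus-noise matrices. For spiked covariance matrices they are studied in \cite{bdww}, assuming $\delta_j\ge N^{-1/3+\epsilon}$ and a gap between distinct spikes. Critical overlaps for deformed Gaussian ensembles are treated in \cite{bw,bwz}. Bloemendal, Knowles, Yau and Yin \cite{bkyy} discovered that non-outlier eigenvectors are biased towards a nearly critical spike, and found their Gaussian law in the spiked covariance model. That phenomenon drives Theorems~\ref{th:M} and~\ref{th:Mlaw}. We combine it with the classical outlier mechanism of the periodogram \cite{rife,quinn}.

\subsection{Organization and notations}

Section~\ref{sec:rmt} states the eigenvector results that we need. Section~\ref{sec:cons} treats consistency and Section~\ref{sec:law} treats limit laws. The main proofs are in the appendices.

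We write $a\lesssim b$ when $a\le Cb$ with $C$ independent of $N$, and $a\asymp b$ when $a\lesssim b\lesssim a$. The abbreviation w.h.p.\ means with probability tending to one. For angles, $|\theta-\theta'|$ is the distance on the circle. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The symbol $\mathcal G$ denotes a sum of $K$ independent standard exponential variables. In proofs we pass to subsequences freely. We often use Bernstein's inequality, $\sup\|g'\|\le M\sup\|g\|$ for trigonometric polynomials $g$ of degree at most $M$.

\section{Sample eigenvectors above and below the threshold}
\label{sec:rmt}

\subsection{The component in the noise subspace}

Set $X=U^*\hat U$, $T=(I-X^*X)^{1/2}$ and $b(\theta)=U^*a(\theta)$. We use a standard invariance argument (see \cite{paul}). Multiply $\Sigma$ on the left by an independent Haar unitary map of the range of $\Pi$, extended by the identity. This preserves the law of $\Sigma$ and leaves $X$ and the $\hat\lambda_j$ unchanged. It turns the isometric factor in the polar decomposition of $\Pi\hat U$ into an independent Haar isometry. We may therefore assume that
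\begin{equation}\label{eq:rep}
\hat U^*a(\theta)=X^*b(\theta)+M^{-1/2}TJ_\Gamma\,\xi(\theta),\qquad \xi(\theta)=\Gamma^*\Pi a(\theta).
\end{equation}
Here $\Gamma$ is an $M\times K$ matrix of i.i.d.\ standard complex Gaussians, independent of $X$ and the $\hat\lambda_j$, and $J_\Gamma=(\Gamma^*\Pi\Gamma/M)^{-1/2}=I+\OP(N^{-1/2})$. The next lemma collects classical facts on the periodogram of white noise.

\begin{lemma}\label{lem:noise}
(a) $\sup_\theta\|\xi(\theta)\|^2\le(1+\oP(1))\log M$.
(b) On a deterministic arc of length $2(\log M)/M$, $\sup\|\xi\|^2=\oP(\log M)$.
(c) On a fixed arc of positive length, $\sup|q^*\xi|^2\ge(1-\oP(1))\log M$ for every unit vector $q$ independent of $\Gamma$.
\end{lemma}
\begin{proof}
Since $\Gamma^*U=\OP(1)$, we may replace $\xi(\theta)$ by $\Gamma^*a(\theta)$, whose squared norm has the law of $\mathcal G$. Parts (a) and (b) follow from a union bound on a grid of mesh $1/(M\log M)$ and Bernstein's inequality. For (c), the variables $q^*\Gamma^*a(2\pi m/M)$ are i.i.d.\ standard complex Gaussians, and the arc contains $\asymp M$ of these frequencies.
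\end{proof}

\subsection{Signal eigenvalues above the critical window}

When $\delta_K>0$, define
\[
v_j=\frac{1+\lambda_j}{\lambda_j^2-c},\qquad v_{ij}=c\,v_iv_j\,\frac{\lambda_i\lambda_j+c}{\lambda_i\lambda_j-c},\qquad V=\diag(v_j).
\]
Then $v_j\asymp1/\delta_j$ and $v_{ij}\lesssim v_iv_j/\bar\delta_K$. With $\hat H=\diag(\hat h_j)$, put
\[
E=I-X\hat H^{-1}X^*,\qquad \Psi=X\hat H^{-1}T .
\]
The following result assumes no gap between the $\lambda_j$ and no upper bound on them. Each entry of $E$ is controlled on its own scale, which is essential for sources inside a beamwidth.

\begin{proposition}\label{prop:above}
If $N^{1/3}\delta_K\to\infty$, then w.h.p.\ $\hat\lambda_K>x_+$ and $\min_j\hat h_j\gtrsim\bar\delta_K$. Moreover:
\begin{enumerate}
\item[(a)] the variables $\sqrt{N/v_{ij}}\,E_{ij}$, $i\le j$, converge jointly to independent standard Gaussians, real for $i=j$ and circular complex for $i<j$;
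\item[(b)] $V^{-1/2}\Psi\Psi^*V^{-1/2}=cI+\oP(1)$;
\item[(c)] if $\delta_K\gtrsim1$, then $\Lambda^{1/2}(I-XX^*)\Lambda^{1/2}=\diag\big(c(1+\lambda_j)/(\lambda_j+c)\big)+\oP(1)$.
\end{enumerate}
If $N^{1/3}\delta_K$ does not tend to $+\infty$, then $\limsup\Pbb(\hat\lambda_K\le x_+)>0$.
\end{proposition}

\subsection{Arbitrary signal eigenvalues}

Define
\[
\omega(\lambda)=Mh(\lambda)\,1_{\lambda>\sqrt c}+\frac{c(1+\lambda)}{(\lambda-\sqrt c)^2+N^{-2/3}} .
\]

\begin{proposition}\label{prop:below}
Let the $\lambda_j$ be arbitrary and let $b\in\mathbb C^K$ be a deterministic unit vector. The ratio
\[
\frac{M\|X^*b\|^2}{\sum_j\omega(\lambda_j)|b_j|^2}
\]
and its reciprocal are both $\OP(1)$. If $N^{1/3}\delta_1\to-\infty$, the ratio converges in law to $\mathcal G$.
\end{proposition}

The last assertion is the counterpart, in the conditional model, of the non-outlier law of \cite{bkyy}. The two propositions are proved in Appendices~\ref{app:above} and~\ref{app:below}.

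\section{Consistency of G-MUSIC and MUSIC}
\label{sec:cons}

\subsection{G-MUSIC for arbitrary DoA}

The natural scale for source $k$ is the smaller of a beamwidth and the distance to its nearest neighbour,
\[
d_k=\min\Big(\frac1M,\ \min_{l\ne k}|\theta_k-\theta_l|\Big).
\]
We say that a method \emph{resolves} source $k$ if its estimate is defined w.h.p.\ and has error $\oP(d_k)$. When $d_k\asymp1/M$, this is $N$-consistency in probability.

\begin{assum}\label{as:arcs}
There is a constant $\eps_0>0$ such that the compact arc $\Ic_k$ contains $[\theta_k-\eps_0d_k,\theta_k+\eps_0d_k]$, and such that $\eps_0\le|\theta-\theta_l|/|\theta_k-\theta_l|\le1/\eps_0$ for all $\theta\in\Ic_k$ and $l\ne k$.
\end{assum}

This assumption concerns only the search arcs. It covers both choices made in \cite{vml}. For a Hermitian $M\times M$ matrix $B$, define
\[
\|B\|_v^2=\sum_{i,j=1}^Kv_{ij}|u_i^*Bu_j|^2+2\sum_{j=1}^Kv_j\|\Pi Bu_j\|^2 .
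\]
Let $B(\theta)=a(\theta)a(\theta)^*$, and set
\[
\beta_k=d_k^2\,\eta''(\theta_k),\qquad
\rho_k=\max_{1\le n\le2K}\frac{d_k^{\,n}\,\|B^{(n)}(\theta_k)\|_v}{\sqrt N\,\beta_k}.
\]
The number $\beta_k$ is the depth of the well of $\eta$ around $\theta_k$. The number $\rho_k$ compares the random deformation of that well with its depth.

\begin{theorem}\label{th:G}
Under Assumption~\ref{as:arcs}, G-MUSIC resolves source $k$ if and only if
\begin{equation}\label{eq:iff}
N^{1/3}(\lambda_K-\sqrt c)\to\infty\qquad\text{and}\qquad\rho_k\to0 .
\end{equation}
If $d_k\asymp1/M$, the second condition follows from the first.
\end{theorem}

The first condition is necessary because the weights are otherwise undefined with non-vanishing probability. The second is necessary because the minimum is otherwise displaced. In both scenarios of \cite{vml}, $\rho_k=O(N^{-1/2})$. The proof is in Appendix~\ref{app:G}.

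\subsection{Sources inside a beamwidth}

The criterion takes a simple form for a cluster.

\begin{theorem}\label{th:cluster}
Let $K\ge2$ and let Assumption~\ref{as:arcs} hold for every $k$. Suppose that $|\theta_k-\theta_l|\asymp\alpha/M$ for all $k\ne l$, with $\alpha\to0$. Suppose also that all eigenvalues of $P$ are $\asymp p$, and that $\delta_K\gtrsim1$. Then $\lambda_K\asymp p\alpha^{2K-2}$, and the following hold.
\begin{enumerate}
\item[(a)] For each $k$, G-MUSIC resolves source $k$ if and only if $\sqrt N\,p\alpha^{2K}\to\infty$.
\item[(b)] MUSIC resolves all the sources if $p\alpha^{2K}\to\infty$. It does not resolve them all if $p\alpha^{2K}\to0$.
\end{enumerate}
\end{theorem}

Thus the source power that G-MUSIC needs is smaller than the one MUSIC needs by a factor of order $\min(\alpha^{-2},\sqrt N)$. For $K=2$, part (b) agrees with the fixed-array law of \cite{kaveh}. The proof is in Appendix~\ref{app:cluster}.

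\subsection{MUSIC for widely spaced DoA}

\begin{assum}\label{as:wide}
The DoA and the arcs do not depend on $N$. The arcs are compact and disjoint, and $\theta_k$ is interior to $\Ic_k$.
\end{assum}

No condition is placed on the $\lambda_j$. The relevant quantity is
\[
\Omega_k=\sum_{j=1}^K\omega(\lambda_j)\,|u_j^*a(\theta_k)|^2 .
\]

\begin{theorem}\label{th:M}
Under Assumption~\ref{as:wide}:
\begin{enumerate}
\item[(a)] If $\Omega_k/\log N\to\infty$, then $N(\hat\theta^{(t)}_k-\theta_k)\to0$ in probability.
\item[(b)] If $\Omega_k/\log N\to0$, then $N|\hat\theta^{(t)}_k-\theta_k|\to\infty$ in probability.
\item[(c)] MUSIC resolves all the sources if
\begin{equation}\label{eq:logcond}
\sqrt{\log N}\,\max(\sqrt c-\lambda_K,0)\to0 .
\end{equation}
When $\lambda_1=\lambda_K$, and in particular when $K=1$, this condition is also necessary.
\end{enumerate}
\end{theorem}

\begin{remark}
The window in \eqref{eq:logcond} is much wider than the critical window $N^{-1/3}$. Between the two scales, the weak eigenvalues produce no outlier and G-MUSIC is not defined w.h.p., yet MUSIC is $N$-consistent. The agreement of the two methods for widely spaced sources, proved in \cite{vml}, therefore ends at the threshold. Part (a) also applies to strongly correlated sources. If $\delta_j\gtrsim1$ and $|u_j^*a(\theta_k)|^2\gg(\log N)/N$ for a single $j$, then source $k$ is resolved however small $\lambda_K$ is.
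\end{remark}

\section{Asymptotic distributions of G-MUSIC and MUSIC}
\label{sec:law}

For G-MUSIC, consistency already implies asymptotic normality.

\begin{theorem}\label{th:Gclt}
Under Assumption~\ref{as:arcs}, if G-MUSIC resolves source $k$, then
\[
\frac{\sqrt N\,\eta''(\theta_k)}{\|B'(\theta_k)\|_v}\,(\hat\theta_k-\theta_k)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
\]
\end{theorem}

In the notation of \cite{vml}, $\|B'(\theta_k)\|_v=2N\sqrt{\gamma_N}$ when $\gamma_N$ is evaluated at the finite-$N$ values of $c$ and the $\lambda_j$. So the variance formula of \cite[Th.~7]{vml} is valid in the entire region where the estimator is consistent.

MUSIC behaves differently below the threshold.

\begin{theorem}\label{th:Mlaw}
Under Assumption~\ref{as:wide}, suppose that $N^{1/3}\delta_1\to-\infty$ and $(\log N)/\Omega_k\to\tau\in[0,\infty)$. Let $\mathcal Z$ be a real standard Gaussian independent of $\mathcal G$. Then, on $\mathbb R\cup\{\infty\}$,
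\[
M\sqrt{\Omega_k/6}\;(\hat\theta_k^{(t)}-\theta_k)\xrightarrow{\ \mathcal D\ }
\begin{cases}\mathcal Z/\sqrt{\mathcal G}&\text{if }\mathcal G>\tau,\\ \infty&\text{if }\mathcal G\le\tau.\end{cases}
\]
Moreover, for every fixed $t>0$,
\[
\Pbb\big(N|\hat\theta_k^{(t)}-\theta_k|\le t\big)\to e^{-\tau}\sum_{n=0}^{K-1}\frac{\tau^n}{n!}.
\]
\end{theorem}

For $\tau=0$ the limit is a multiple of Student's law with $2K$ degrees of freedom. For one source with $\lambda_1=\sqrt c-s/\sqrt{\log N}$, $s>0$, the probability of success tends to
\[
\exp\Big(-\frac{s^2}{c_\infty(1+\sqrt{c_\infty})}\Big).
\]
Theorem~\ref{th:Gclt} is proved in Appendix~\ref{app:G}. Theorems~\ref{th:M} and~\ref{th:Mlaw} are proved in Appendix~\ref{app:M}.

\section{Conclusion}

For a fixed number of sources in white Gaussian noise, we have characterized the consistency of G-MUSIC and shown that its CLT holds throughout that region. We have also located the breakdown of MUSIC, both inside a beamwidth and under the threshold.

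Our statements are in probability. Those of \cite{vml} on consistency are almost sure, in their narrower setting. For MUSIC, we have not treated the boundary case $p\alpha^{2K}\asymp1$, nor the case $\Omega_k\asymp\log N$ when some signal eigenvalue is critical or supercritical. The thresholds found here belong to the two algorithms and are not information-theoretic limits.

\appendices

\section{Preliminary estimates}
\label{app:prelim}

\subsection{A $K\times K$ secular matrix}

Write $N^{-1/2}AS=U\Lambda^{1/2}\tilde U^*$. Set $l_j=\sqrt{1+\lambda_j}$, $L=\diag(l_j)$ and $Z=\Sigma^*UL^{-1}$. Then
\[
\Sigma^*\Sigma=\Sigma^*\Pi\Sigma+ZL^2Z^*,\qquad Z^*Z=I+\OP(N^{-1/2}),
\]
uniformly in $\Lambda$. The matrix $\Sigma^*\Pi\Sigma$ is a white Wishart matrix formed from $M-K$ rows of noise, and it is independent of $Z$. Let $D=\diag(\mu_1\ge\dots\ge\mu_N)$ contain its eigenvalues. Its eigenvectors can be taken Haar distributed and independent of $D$. In this eigenbasis, $Z$ is an independent Haar isometry times $(Z^*Z)^{1/2}$. Hence we may write
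\[
Z=GJ,\qquad J=I+\OP(N^{-1/2}),
\]
where $G$ is independent of $D$ and has i.i.d.\ circular Gaussian entries of variance $1/N$.

Define $F(z)=L^{-2}+Z^*(D-z)^{-1}Z$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
U^*(\Sigma\Sigma^*-z)^{-1}U=-z^{-1}L^{-1}F(z)^{-1}L^{-1}.
\end{equation}
Taking both Schur complements of $\left(\begin{smallmatrix}D-x&Z\\Z^*&-L^{-2}\end{smallmatrix}\right)$ shows that, for $x>0$ outside the spectrum of $D$,
\begin{equation}\label{eq:inertia}
\#\{i:\hat\lambda_i>x\}=\#\{i:\mu_i>x\}+\#\{\text{negative eigenvalues of }F(x)\}.
\end{equation}

We use the following results of Bloemendal and Vir\'ag \cite[Th.~1.1 and 1.7]{bv}. Consider a complex Gaussian sample covariance matrix of dimension $M+O(1)$, with $N$ samples and population covariance $\diag(\ell,1,\dots,1)$.
\begin{itemize}
\item[(E1)] If $\ell=1$, its largest eigenvalues, centred at $x_+$ and multiplied by $N^{2/3}$, converge jointly in law to a strictly decreasing sequence that tends to $-\infty$.
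\item[(E2)] If $\ell=1+\sqrt c+aN^{-1/3}$ with $a$ fixed, its largest eigenvalue has a limit law under the same scaling. The limiting distribution function is the non-explosion probability of a nondegenerate diffusion, and so is everywhere positive.
\end{itemize}

\subsection{Estimates on a circle}

The function $s(z)=-1/(1+w(z))$ is the Stieltjes transform of the Marchenko--Pastur law $\nu$ associated with $D$, which is supported in $[0,x_+]$. Put
\[
s_N(z)=N^{-1}\tr(D-z)^{-1},\qquad e(z)=s_N(z)-s(z),\qquad \Delta(z)=Z^*(D-z)^{-1}Z-s(z)I .
\]
Let $\eps=\eps_N\in(0,1/2]$ satisfy $N\eps^3\to\infty$. Set
\[
x_0=\phi(\sqrt c+\eps),\qquad \kappa=x_0-x_+\asymp\eps^2,\qquad \Cc=\{|z|=x_0\}.
\]
By (E1), w.h.p.\ $|\mu_i-x_+|\le\kappa/4$ for $i\le K+1$.

For $z\in\Cc$, write $w=w(z)$ and $y=|w-\sqrt c|$. Then
\[
y^2\asymp|z-x_+|\asymp\eps^2+|\arg z|,\qquad |dz|\asymp y\,|dw|,\qquad |w|\asymp|1+w|\asymp|w+c|\asymp1 .
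\]
The integrals against $|dw|$ below are therefore comparable to integrals against $dy$ over $[\eps,2]$. From $|z-t|^2=(x_0-t)^2+2x_0t(1-\cos\arg z)$ we also get
\begin{equation}\label{eq:dist}
|z-t|\asymp|t-x_+|+y^2\qquad(t\ge0,\ |t-x_0|\ge\kappa/2).
\end{equation}

\begin{lemma}\label{lem:circle}
\begin{enumerate}
\item[(a)] $\sup_{\Cc}y^{1/2}|e(z)|=\oP(N^{-1/2})$.
\item[(b)] W.h.p., $N^{-1}\sum_i|\mu_i-z|^{-2}\lesssim1/y$ on $\Cc$.
\item[(c)] $\sup_\Cc\|\Delta\|/y=\oP(1)$. For deterministic $g\ge0$ and $n\in\{1,2\}$, we have $\int_\Cc g\|\Delta\|^n|dz|=\OP\big(\int_\Cc g\,(Ny)^{-n/2}|dz|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We need (a) without any logarithmic loss. Following an idea of Bourgade, Mody and Pain \cite{bmp}, we use a loop equation.

Let $\mathcal T$ be the boundary of the triangle with vertices $x_+$ and $(-1\pm\irm)/2$. Fix $\zeta\in\mathcal T\setminus\{x_+\}$ and put $d=|\zeta-x_+|\asymp\operatorname{dist}(\zeta,\mathbb R_+)$. With all functions evaluated at $\zeta$, let
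\[
\mathcal P(t)=\zeta t^2+(\zeta+1-c)t+1=\zeta(t-s)(t-\tilde s),\qquad \tilde s=\frac1{\zeta s}=-\frac{w}{w+c},
\]
and let $\mathcal P_1(t)=\mathcal P(t)+Kt/N$. The nonzero $\mu_i$ have joint density proportional to $\prod_{i<j}(\mu_i-\mu_j)^2\prod_i\mu_i^{|M-K-N|}e^{-N\mu_i}$. Integration by parts along the vector field $\mu_i/(\mu_i-\zeta)$ gives, for smooth bounded $\Phi$ with bounded derivatives,
\[
\Ebb[\mathcal P_1(s_N)\Phi]=N^{-2}\,\Ebb\sum_i\frac{\mu_i}{\mu_i-\zeta}\,\partial_i\Phi .
\]
Take $\Phi=\overline{\mathcal P_1(s_N)}$. We have $|s-\tilde s|=|w^2-c|/|w\zeta|\lesssim\sqrt d$, so $|\mathcal P_1'(s_N)|\lesssim|e|+\sqrt d+N^{-1}$. We also have $N^{-1}\sum_i|\mu_i-\zeta|^{-2}\lesssim(|e|+\sqrt d)/d$. On the slanted sides this holds because the sum equals $\Im s_N/\Im\zeta$ and $|\Im s|\lesssim\sqrt d$. On the vertical side it is trivial. With $q=\Ebb|e|^2$, it follows that
\[
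\Ebb|\mathcal P(s_N)|^2\lesssim(Nd)^{-2}(q+d+N^{-2}).
\]
On the upper slanted side, $\Im s_N>0$ while $-\Im\tilde s=c\,\Im w/|w+c|^2\gtrsim\sqrt d$. The lower side is symmetric. On the vertical side, $\Re s_N>0$ while $-\Re\tilde s\gtrsim1$, as one sees from $\zeta s=\int\zeta(t-\zeta)^{-1}d\nu(t)$. Hence $|s_N-\tilde s|\gtrsim\sqrt d$, and so $|\mathcal P(s_N)|\gtrsim|e|(|e|+\sqrt d)$. By Jensen's inequality, $q(q+d)\lesssim(Nd)^{-2}(q+d+N^{-2})$. Treating the case $q\le N^{-2}$ separately, we obtain $q\lesssim(Nd)^{-2}$.

The function $g_0(z)=(w(z)-\sqrt c)\,e(z)$ is meromorphic outside $\mathcal T$, with poles at the $\mu_i>x_+$, and it vanishes at infinity. For $z\in\Cc$ and $\zeta\in\mathcal T$ we have $|z-\zeta|\gtrsim|\zeta-x_+|+\eps^2$. Cauchy's formula gives, w.h.p.,
\[
\sup_\Cc|g_0|\lesssim\int_{\mathcal T}\frac{|\zeta-x_+|^{1/2}|e(\zeta)|}{|\zeta-x_+|+\eps^2}\,|d\zeta|+\frac1{N\eps^2}\sum_{\mu_i>x_+}(\mu_i-x_+)^{1/2}.
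\]
The integral has expectation $O(1/(N\eps))$. By (E1), the second term is $\OP(N^{-4/3}\eps^{-2})$, which is smaller. Thus $\sup_\Cc y^{1/2}|e|=\OP(N^{-1}\eps^{-3/2})$, and (a) follows.

For $\kappa\le|\arg z|\le\pi/2$, the sum in (b) equals $\Im s_N/\Im z\lesssim(y+|e|)/y^2\lesssim1/y$. The other points of $\Cc$ are reduced to these by \eqref{eq:dist}.

For (c), let $\Delta_0=G^*(D-z)^{-1}G-s_NI$. Then $\Delta=J^*\Delta_0J+s_N(J^*J-I)+eI$, and the last two terms are $\OP((Ny)^{-1/2})$ uniformly on $\Cc$. Condition on $D$, on the event where (b) and $\mu_1\le x_++\kappa/4$ hold. Then $\Ebb\|\Delta_0\|^2\lesssim1/(Ny)$ and $\Ebb\|\Delta_0'\|^2\lesssim1/(Ny^5)$. The integral bounds follow from Markov's inequality. Integrating the derivative of $\Delta_0/(w-\sqrt c)$ along $\Cc$ from $-x_0$ gives
\[
\Ebb\sup_\Cc\|\Delta_0\|/y\lesssim N^{-1/2}\int_\eps^2y^{-5/2}dy\lesssim(N\eps^3)^{-1/2}\to0. \qedhere
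\]
\end{proof}

\subsection{Expansion of weighted spectral projectors}

Let $1\le r\le K$. Suppose that $\delta_r\ge2\eps$ and that $\delta_j\le\eps/2$ for $j>r$. Then, on $\Cc$,
\begin{equation}\label{eq:wl}
|w-\lambda_j|\gtrsim|\delta_j|+y\qquad(1\le j\le K).
\end{equation}
For $\delta_j<0$ this follows from $|w|>\sqrt c$ and the triangle inequality. For $\delta_j\ge0$ it follows from $z-\phi(\lambda_j)=(w-\lambda_j)(w\lambda_j-c)/(w\lambda_j)$ and \eqref{eq:dist}, which applies to $t=\phi(\lambda_j)$ by convexity of $\phi$.

We have $F=F_0+\Delta$, where
\[
F_0=\diag\Big(\frac{w-\lambda_j}{l_j^2(1+w)}\Big),\qquad\|F_0^{-1}\|\lesssim1/y .
\]
By Lemma~\ref{lem:circle}(c), w.h.p.\ $F$ is invertible on $\Cc$ and $F(x_0)$ has the same inertia as $F_0(x_0)$. By \eqref{eq:inertia}, exactly $r$ of the $\hat\lambda_i$ then exceed $x_0$. The matrix $\mathcal R=L^{-1}F^{-1}L^{-1}/(1+w)$ has the Neumann expansion
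\begin{equation}\label{eq:R}
\mathcal R_{ij}=\frac{1_{i=j}}{w-\lambda_j}-\frac{l_il_j(1+w)\Delta_{ij}}{(w-\lambda_i)(w-\lambda_j)}+O\Big(\frac{l_il_j\|\Delta\|^2}{y(|\delta_i|+y)(|\delta_j|+y)}\Big).
\end{equation}

Let $\chi$ be a rational function such that $\chi(w(z))$ is holomorphic on $|z|\ge x_0$, including at infinity. Use \eqref{eq:schur}, the identity $(1+w)\,dz/z=h(w)\,dw$, and the residue theorem outside $\Cc$. This gives
\begin{equation}\label{eq:res}
\mathcal M(\chi):=\sum_{i\le r}\chi(w(\hat\lambda_i))\,U^*\hat u_i\hat u_i^*U=\chi(\infty)I-\frac1{2\pi\irm}\oint_{\Cc}\chi h\,\mathcal R\,dw .
\end{equation}
If $|\chi h|\lesssim y^a$ on $\Cc$, then \eqref{eq:R} and Lemma~\ref{lem:circle}(c) yield
\begin{equation}\label{eq:M}
\mathcal M(\chi)_{ij}=1_{i=j\le r}\,(\chi h)(\lambda_j)+\OP\Big(\frac{l_il_j}{\sqrt N}\int_\eps^2\frac{y^{a-1/2}\,dy}{(|\delta_i|+y)(|\delta_j|+y)}\Big).
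\end{equation}

\section{Proof of Proposition~\ref{prop:above}}
\label{app:above}

Assume $N^{1/3}\delta_K\to\infty$, and take $r=K$ and $\eps=\bar\delta_K/2$. W.h.p.\ $\hat\lambda_K>x_0$. Since $h$ is increasing on $(\sqrt c,\infty)$, we then have $\hat h_j\ge h(\sqrt c+\eps)\gtrsim\eps$.

\emph{Part (a).} By \eqref{eq:res}, $E=I-\mathcal M(1/h)=(2\pi\irm)^{-1}\oint\mathcal R\,dw$. Fix $i\le j$, so that $\delta_i\ge\delta_j$. The first term of \eqref{eq:R} integrates to zero. So does the contribution of $s(z)I$ to the second term, because $(1+w)s=-1$. Writing $Z_i$ for the columns of $Z$, we get
\begin{equation}\label{eq:Elin}
\frac{E_{ij}}{l_il_j}=Z_i^*f(D)Z_j+\OP\Big(\frac1{N\eps\delta_i\delta_j}\Big),\qquad
f(t)=-\frac1{2\pi\irm}\oint\frac{(1+w)\,dw}{(t-\phi(w))(w-\lambda_i)(w-\lambda_j)} .
\end{equation}
Computing the residues outside the contour shows that $f(t)$ is the divided difference at $\lambda_i,\lambda_j$ of $\lambda\mapsto g_\lambda(t)=(1+\lambda)/(t-\phi(\lambda))$. Explicitly,
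\[
f(t)=\frac{t-c(1+1/\lambda_i)(1+1/\lambda_j)}{(t-\phi(\lambda_i))(t-\phi(\lambda_j))}.
\]
From $s(\phi(\lambda))=-1/(1+\lambda)$ we obtain $\int g_\lambda\,d\nu=-1$ and $\int g_\lambda g_{\lambda'}\,d\nu=\lambda\lambda'/(\lambda\lambda'-c)$. Taking divided differences gives
\[
\int f\,d\nu=0,\qquad
\varsigma^2:=\int f^2d\nu=\frac{c(\lambda_i\lambda_j+c)}{(\lambda_i^2-c)(\lambda_j^2-c)(\lambda_i\lambda_j-c)}=\frac{v_{ij}}{l_i^2l_j^2}\asymp\frac{\bar\delta_j}{\delta_i^2\delta_j^2}.
\]
In particular, the remainder in \eqref{eq:Elin} is $\oP(\varsigma/\sqrt N)$.

On $\Cc$ the numerator of $f$ is $O(y^2+\bar\delta_i)$. Hence \eqref{eq:dist} gives $|f|\lesssim\delta_i^{-1}(y^2+\delta_j\bar\delta_j)^{-1}$. By the maximum principle and Lemma~\ref{lem:circle}(a),
\[
\sup_{|z|\le x_0}|f|\lesssim\varsigma\,\bar\delta_j^{-3/2}=o(\varsigma\sqrt N),\qquad
\int_\Cc|fe|\,|dz|=\frac{\oP(1)}{\sqrt N\,\delta_i}\int_\eps^2\frac{y^{1/2}dy}{y^2+\delta_j\bar\delta_j}=\oP(\varsigma/\sqrt N).
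\]
Cauchy's formula, applied to $f$ and to $f^2$, now gives
\[
N^{-1}\tr f(D)=\oP(\varsigma/\sqrt N),\qquad N^{-1}\tr f(D)^2=\varsigma^2(1+\oP(1)).
\]
It follows that $G^*f(D)G=\OP(\varsigma/\sqrt N)$, so we may replace $Z=GJ$ by $G$ in \eqref{eq:Elin}. Therefore
\[
\sqrt{N/v_{ij}}\,E_{ij}=\sum_{n=1}^N\frac{f(\mu_n)}{\varsigma\sqrt N}\big(N\overline{G_{ni}}G_{nj}-1_{i=j}\big)+\oP(1).
\]
The coefficients are real. Their maximum tends to $0$ and their sum of squares tends to $1$, in probability. For a given $n$, the bracketed variables with $i\le j$ are centred and have unit variance. Their real and imaginary parts are all uncorrelated, and have equal variances when $i<j$. The multivariate Lindeberg theorem, applied conditionally on $D$, proves (a).

\emph{Part (b).} Since $T^2=I-X^*X$, we have $\Psi\Psi^*=\mathcal M(h^{-2}-h^{-1})+E-E^2$. For $\chi=h^{-2}-h^{-1}$ we have $\chi h=c(1+w)/(w^2-c)$, which equals $cv_j$ at $\lambda_j$. Apply \eqref{eq:M} with $a=-1$ and use $l_j/(\delta_j+y)\lesssim\sqrt{v_j/y}$. The error is $\OP\big(\sqrt{v_iv_j}\,(N\eps^3)^{-1/2}\big)$. By (a), $V^{-1/2}EV^{-1/2}=\OP((N\eps)^{-1/2})$ and $V^{-1/2}E^2V^{-1/2}=\OP((N\eps^2)^{-1})$. This proves (b).

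\emph{Part (c).} Apply \eqref{eq:M} with $\chi=1$. When $\delta_K\gtrsim1$ the error is $\OP((N\lambda_i\lambda_j)^{-1/2})$, and $\lambda(1-h(\lambda))=c(1+\lambda)/(\lambda+c)$.

\emph{The converse.} Suppose $\delta_K\le aN^{-1/3}$ along a subsequence, with $a>0$. By interlacing, $\hat\lambda_K$ is at most the top eigenvalue of $D+l_K^2Z_KZ_K^*$. The direction of $Z_K$ is uniform and independent of $D$, and $\|Z_K\|=1+\OP(N^{-1/2})$. So w.h.p.\ this matrix is at most $D+\ell gg^*$, where $\ell=1+\sqrt c+(a+1)N^{-1/3}$ and $g$ is an independent Gaussian vector of covariance $I/N$. The latter matrix has the nonzero spectrum of the model in (E2). Hence $\Pbb(\hat\lambda_K\le x_+)$ is bounded below along the subsequence. \hfill$\square$

\section{Proof of Proposition~\ref{prop:below}}
\label{app:below}

We may assume that each $N^{1/3}\delta_j$ converges in $[-\infty,\infty]$. Let $r$ be the number of limits equal to $+\infty$. Write $m_j=\sum_{i\le K}|u_j^*\hat u_i|^2$ for the squared norm of row $j$ of $X$.

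\subsection{Reduction to rows}

It suffices to show that $Mm_j/\omega(\lambda_j)$ and its reciprocal are $\OP(1)$ for each $j$. The upper bound in the proposition then follows from the triangle inequality.

For the lower bound, multiply $u_j$ and $\tilde u_j$ by a common phase. This fixes the signal matrix, and the corresponding unitary maps preserve the law of the noise. So the rows of $X$ may be multiplied by independent uniform phases without changing the law of $XX^*$. Let $j$ maximize $\omega(\lambda_j)|b_j|^2$. Condition on everything except the $j$-th phase, and project $X^*b$ on the $j$-th column of $X^*$. A uniform point of the unit circle lies in a given disc of radius $t$ with probability $O(t)$. Hence $\Pbb(\|X^*b\|\le t|b_j|\sqrt{m_j})\lesssim t$, which gives the lower bound.

\subsection{Rows $j\le r$}

Here $\omega(\lambda_j)\asymp N\bar\delta_j$. Take $\eps=\bar\delta_r/2$. By \eqref{eq:M} with $\chi=1$ and $a=1$,
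\[
\sum_{i\le r}|u_j^*\hat u_i|^2=h(\lambda_j)+\OP\big((N\bar\delta_j)^{-1/2}\big)=h(\lambda_j)(1+\oP(1)),\qquad h(\lambda_j)\asymp\bar\delta_j .
\]
For $r<i\le K$, w.h.p.\ $\hat\lambda_i\in[\mu_K,x_0]$. These eigenvalues are within $O(\eps^2)$ of the point $z\in\Cc$ with $\Im z=\eps^2$ and $\Re z>0$. By \eqref{eq:schur} and \eqref{eq:R},
\[
\sum_{r<i\le K}|u_j^*\hat u_i|^2\lesssim\eps^2\,\Im\, u_j^*(\Sigma\Sigma^*-z)^{-1}u_j\lesssim\eps^2/\delta_j\lesssim\bar\delta_j .
\]
So $m_j\asymp\bar\delta_j$ w.h.p.

\subsection{Rows $j>r$}

Here $\omega(\lambda_j)\asymp(|\delta_j|+N^{-1/3})^{-2}$. Let $R\to\infty$ arbitrarily slowly, and set $\eps=\sqrt R\,N^{-1/3}$ and $\gamma=|\delta_j|+\eps$. We prove that, w.h.p.,
\begin{equation}\label{eq:rowgoal}
\frac1{RN\gamma^2}\lesssim m_j\lesssim\frac{R^{3/2}}{N\gamma^2}.
\end{equation}
Since $R$ is arbitrary, this gives the required tightness.

Work in the original coordinates, and let $H=\Sigma^*\Sigma-l_j^2Z_jZ_j^*$, with eigenvalues $\tilde\mu_1\ge\tilde\mu_2\ge\cdots$. Interlacing gives $\mu_n\le\tilde\mu_n$ and $\tilde\mu_{n+K-1}\le\mu_n$. So w.h.p.\ $|\tilde\mu_K-x_+|\le\kappa/4$.

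We have $l_jZ_j=\sqrt{\lambda_j}\,\tilde u_j+N^{-1/2}W^*u_j$. Multiply $\Sigma$ on the right by an independent Haar unitary that fixes the $\tilde u_i$, $i\ne j$. We may then take $\tilde u_j$ uniform on the unit sphere of their orthogonal complement, with $\tilde u_j$, $W^*u_j$ and $H$ independent. Consequently, for every Hermitian $Q$ that is a function of $H$,
\begin{equation}\label{eq:quad}
Z_j^*QZ_j=N^{-1}\tr Q+\OP(N^{-1}\|Q\|_F).
\end{equation}
Let $\zeta_n$ be the coordinates of $Z_j$ in the eigenbasis of $H$. For $n\le K$, both $N|\zeta_n|^2$ and its reciprocal are $\OP(1)$. The second bound comes from the Gaussian part of $Z_j$, as $\lambda_j$ is bounded.

Let $f(x)=l_j^{-2}+\sum_n|\zeta_n|^2/(\tilde\mu_n-x)$. The zeros of $f$ are the nonzero $\hat\lambda_n$, and $\tilde\mu_n<\hat\lambda_n<\tilde\mu_{n-1}$ for $n\le K$, with $\tilde\mu_0=\infty$. Put $t_n=1/f'(\hat\lambda_n)>0$. The scalar version of \eqref{eq:schur} gives
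\begin{equation}\label{eq:herg}
-\frac1{f(x)}=-l_j^2+\sum_n\frac{t_n}{\hat\lambda_n-x},\qquad|u_j^*\hat u_n|^2=\frac{t_n}{l_j^2\hat\lambda_n}.
\end{equation}

Split $f=f_1+f_2$, where $f_1$ consists of the terms with $n<K$. At distance at least $\kappa$ from its poles, $f_1=\OP(1/(N\kappa))=\oP(\eps)$ uniformly. For $f_2$, apply \eqref{eq:quad} to the restriction of $(H-x_0)^{-1}$ to the indices $n\ge K$, and to its square. Interlacing and Lemma~\ref{lem:circle}(a),(b) give, w.h.p.,
\[
f_2(x_0)=\frac1{1+\lambda_j}-\frac1{1+\sqrt c+\eps}+o(\eps)\asymp\gamma,\qquad f_2'(x_0)\lesssim1/\eps .
\]
All poles of $f_2$ lie to the left of $x_0$. So for $x\ge x_0$ we have $\Re f_2(x+\irm\kappa)\ge f_2(x)\ge f_2(x_0)$, $f_2'(x)\le f_2'(x_0)$ and $\Im f_2(x+\irm\kappa)\le\kappa f_2'(x_0)$. The following two statements therefore hold w.h.p.
\begin{itemize}
\item[(i)] For all $x\ge x_0$, $\Re f(x+\irm\kappa)\gtrsim\gamma$ and $\Im f(x+\irm\kappa)\lesssim\eps$.
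\item[(ii)] For all $x\in[x_0,x_0+10K\kappa]$ at distance at least $\kappa$ from the $\tilde\mu_n$, $f(x)$ is positive and $f(x)\asymp\gamma$.
\end{itemize}

\emph{Upper bound.} For $i\le K$, the point $x=\hat\lambda_i+2\kappa$ exceeds $x_0$. By \eqref{eq:herg} and (i),
\[
\frac{t_i}{5\kappa}\le\Im\frac{-1}{f(x+\irm\kappa)}\lesssim\frac\eps{\gamma^2}.
\]
Thus $t_i\lesssim\eps^3/\gamma^2$, which is the upper bound in \eqref{eq:rowgoal}.

\emph{Lower bound.} Let $i\le K$ be the largest index with $\tilde\mu_{i-1}-\tilde\mu_i>5\kappa$. Statement (ii) applies at $\tilde\mu_i+2\kappa$ and at $x_1=\tilde\mu_i+4\kappa$. In particular $g:=\hat\lambda_i-\tilde\mu_i<2\kappa$. The function $f(x)+|\zeta_i|^2/(x-\tilde\mu_i)$ increases on $[\hat\lambda_i,x_1]$. Hence $|\zeta_i|^2/(2g)\le f(x_1)\lesssim\gamma$, and w.h.p.\ $g\gtrsim1/(RN\gamma)$. Since $1/f$ vanishes at $\tilde\mu_i$, \eqref{eq:herg} gives
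\[
\frac1{f(x_1)}=\sum_nt_n\Big(\frac1{\hat\lambda_n-\tilde\mu_i}-\frac1{\hat\lambda_n-x_1}\Big)\le\frac{2t_i}{g},
\]
because every term with $n\ne i$ is negative. So $t_i\gtrsim g/\gamma$. As $\hat\lambda_i$ is bounded, \eqref{eq:rowgoal} follows.

\subsection{The limit law}

Assume $N^{1/3}\delta_1\to-\infty$, and return to the eigenbasis of $D$. Keep $\eps=\sqrt R\,N^{-1/3}$, and let $R$ grow more slowly than any power of $N^{1/3}|\delta_1|$. We write $\tilde O(\cdot)$ for a bound that holds w.h.p.\ up to a fixed power of $R$.

Put $g=N^{-2/3}/R$. By (E1), w.h.p.\ the gaps between $\mu_1,\dots,\mu_{K+1}$ exceed $2g$. Fix $i\le K$, let $z_i^*$ be row $i$ of $Z$, and set $F_i(x)=F(x)-z_iz_i^*/(\mu_i-x)$. For $x\in[\mu_i,\mu_i+g]$ and $n\ne i$, we have $|\mu_n-x_0|\lesssim R^2|\mu_n-x|$. Lemma~\ref{lem:circle} gives $\tr F'(x_0)=\OP(1/\eps)$ and $\Delta(x_0)=\oP(\eps)$. Therefore, uniformly on this interval,
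\[
F_i(x)=F_*+\tilde O(N^{-1/3}),\qquad F_i'(x)=\tilde O(N^{1/3}),\qquad F_*=\diag\Big(\frac{|\delta_j|}{l_j^2(1+\sqrt c)}\Big).
\]
Also $\|z_i\|^2=\tilde O(1/N)$. It follows that $F(\mu_i+g)$ is positive definite. By \eqref{eq:inertia} and interlacing, $\hat\lambda_i\in(\mu_i,\mu_i+g]$.

The kernel of $F(\hat\lambda_i)$ is spanned by $\psi=F_i(\hat\lambda_i)^{-1}z_i$, and this vector satisfies $z_i^*\psi=\hat\lambda_i-\mu_i$. Hence
\[
\psi^*F'(\hat\lambda_i)\psi=1+\tilde O(N^{-2/3}\delta_1^{-2})=1+\oP(1),\qquad\psi=F_*^{-1}\big(z_i+\oP(N^{-1/2})\big).
\]
Taking the residue in \eqref{eq:schur}, we find that, up to a phase,
\[
U^*\hat u_i=\frac{L^{-1}\psi}{\big(\hat\lambda_i\,\psi^*F'(\hat\lambda_i)\psi\big)^{1/2}}=\diag\big(l_j/|\delta_j|\big)\big(z_i+\oP(N^{-1/2})\big).
\]
The vectors $\sqrt Nz_1,\dots,\sqrt Nz_K$ converge to independent standard complex Gaussian vectors, and $cl_j^2/\delta_j^2\sim\omega(\lambda_j)$. Summing $M|b^*U^*\hat u_i|^2$ over $i\le K$ gives the limit $\mathcal G$. \hfill$\square$

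\section{Proof of Theorems~\ref{th:G} and~\ref{th:Gclt}}
\label{app:G}

\subsection{Shape of the noiseless cost function}

Write $\langle t\rangle=\min(1,M|t|)$. Estimates of the following type are familiar for clustered Fourier matrices \cite{batenkov}.

\begin{lemma}\label{lem:geom}
For $M$ large, $\eta(\theta)\asymp\prod_l\langle\theta-\theta_l\rangle^2$, with constants that depend only on $K$.
\end{lemma}
\begin{proof}
The function $\eta$ is a ratio of Gram determinants. So it suffices to show that, for distinct $t_1,\dots,t_n$, the Gram determinant of $a(t_1),\dots,a(t_n)$ is $\asymp\prod_{i<j}\langle t_i-t_j\rangle^2$. If this fails, it fails along a sequence for which every $M|t_i-t_j|$ converges in $[0,\infty]$. Group together the points for which this limit is finite.

In a group with base point $t_*$, replace the vectors by the successive divided differences of $u\mapsto a(t_*+u/M)$. This divides the Gram determinant by $\prod(M|t_i-t_j|)^2$, the product running over pairs in the group. The new vectors have entries $M^{-1/2}e^{\irm mt_*}g_N(m/M)$. Along a subsequence, the functions $g_N$ converge in $C^1[0,1]$ to the successive, possibly confluent, divided differences of $u\mapsto e^{\irm ux}$. These limits are linearly independent. Use Riemann sums within a group and summation by parts between groups. The new Gram matrix converges to an invertible block diagonal matrix, which is a contradiction.
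\end{proof}

Fix $k$ and write $d=d_k$, $\beta=\beta_k$ and $\alpha_k=Md\le1$. We use the variable $t=(\theta-\theta_k)/d$. Lemma~\ref{lem:geom} and Assumption~\ref{as:arcs} give
\begin{equation}\label{eq:shape}
\beta\asymp\alpha_k^2\prod_{l\ne k}\langle\theta_k-\theta_l\rangle^2\ge\alpha_k^{2K},\qquad
\eta/\beta\asymp\min(t^2,\alpha_k^{-2})\quad\text{on }\Ic_k .
\end{equation}
We may assume that either $\alpha_k\gtrsim1$ or $\alpha_k\to0$. In the first case $\beta\asymp1$. In the second case, $t$ is bounded on $\Ic_k$.

Let $\mathbf r(t)=\Pi a(\theta_k+dt)$. For $n\ge K$ we have $\|\mathbf r^{(n)}\|\le\alpha_k^n\lesssim\sqrt\beta$. On $|t|\le\eps_0$ we have $\|\mathbf r\|\lesssim\sqrt\beta$. So the Taylor polynomial of $\mathbf r$ of degree $K-1$ is $O(\sqrt\beta)$ on that interval, and its coefficients are $O(\sqrt\beta)$ as well. Therefore
\begin{equation}\label{eq:rder}
\|\mathbf r^{(n)}(t)\|\lesssim\sqrt\beta\qquad\text{for each fixed }n\ge0\text{ and bounded }t .
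\end{equation}

\subsection{Expansion of the G-MUSIC cost function}

By Proposition~\ref{prop:above}, the first condition in \eqref{eq:iff} is necessary. We assume it from now on. By \eqref{eq:rep},
\begin{equation}\label{eq:cost}
\hat\eta(\theta)-\eta(\theta)=\Lc(B(\theta))-\mathcal Q(\theta),
\end{equation}
where
\[
\Lc(B)=\tr(EU^*BU)-\frac2{\sqrt M}\Re\tr(\Psi J_\Gamma\Gamma^*\Pi BU),\qquad
\mathcal Q(\theta)=\frac1M\|\hat H^{-1/2}TJ_\Gamma\xi(\theta)\|^2 .
\]
We have $\|E\|=\OP((N\bar\delta_K^3)^{-1/2})$, and both $\|\Psi\|^2$ and $\|\hat H^{-1}\|$ are $\OP(1/\bar\delta_K)$. With Lemma~\ref{lem:noise}(a), this gives
\begin{equation}\label{eq:unif}
\sup_\theta|\hat\eta(\theta)-\eta(\theta)|=\oP(1).
\end{equation}

We claim that, for every deterministic Hermitian sequence $B$ with $\|B\|_v>0$,
\begin{equation}\label{eq:Lclt}
\sqrt N\,\Lc(B)/\|B\|_v\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
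\end{equation}
Indeed, $V^{-1/2}\Psi=\OP(1)$ and $\Gamma^*\Pi BUV^{1/2}=\OP(\|B\|_v)$, so $J_\Gamma$ may be replaced by $I$. Given $X$ and the $\hat\lambda_j$, the second term of $\Lc(B)$ is then a centred Gaussian. By Proposition~\ref{prop:above}(b), its variance is
\[
\frac2M\|\Pi BU\Psi\|_F^2=\frac{2+\oP(1)}N\sum_jv_j\|\Pi Bu_j\|^2 .
\]
The first term is a function of $X$ and the $\hat\lambda_j$. By Proposition~\ref{prop:above}(a), it is asymptotically Gaussian with variance $N^{-1}\sum_{i,j}v_{ij}|u_i^*Bu_j|^2$. This proves \eqref{eq:Lclt}.

Let $f(t)=(\hat\eta-\eta)(\theta_k+dt)/\beta$. By Bernstein's inequality, \eqref{eq:shape} and \eqref{eq:unif},
\[
\sup|f^{(2K+1)}|\le\alpha_k^{2K+1}\beta^{-1}\oP(1)=\oP(1).
\]
By \eqref{eq:rder}, each $t$-derivative of $\mathcal Q/\beta$ at $t=0$ is $\OP(1/(N\bar\delta_K))=\oP(1)$. The first derivative is exactly zero, since $\xi(\theta_k)=0$. Taylor's formula and \eqref{eq:cost} thus give
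\begin{equation}\label{eq:local}
f(t)-f(0)=\frac{\Lc(B_t)}\beta+\oP(1),\qquad B_t=\sum_{n=1}^{2K}\frac{(dt)^n}{n!}B^{(n)}(\theta_k),
\end{equation}
in the $C^2$ norm on bounded intervals. They also give the exact identity $f'(0)=d\,\Lc(B'(\theta_k))/\beta$. By \eqref{eq:Lclt}, the coefficients of the polynomial $\Lc(B_t)/\beta$ are $\OP(\rho_k)$.

\subsection{Sufficiency and the CLT}

Suppose $\rho_k\to0$. By \eqref{eq:local}, $f-f(0)\to0$ in probability in $C^2$ on bounded intervals. The convergence is uniform on $\Ic_k$: either $t$ is bounded there, or $\beta\asymp1$ and \eqref{eq:unif} applies. By \eqref{eq:shape}, $\hat t=(\hat\theta_k-\theta_k)/d$ tends to $0$ in probability.

W.h.p.\ the minimum is interior. At $t=0$, the function $\eta/\beta$ has first derivative $0$ and second derivative $1$. Its third derivative is bounded by \eqref{eq:rder}. Hence $0=f'(0)+\hat t\,(1+\oP(1))$, that is,
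\[
\hat\theta_k-\theta_k=-(1+\oP(1))\,\frac{\Lc(B'(\theta_k))}{\eta''(\theta_k)} .
\]
We have $\Pi B'(\theta_k)U=\Pi a'(\theta_k)b(\theta_k)^*\ne0$, so \eqref{eq:Lclt} applies and gives the CLT.

If $d\asymp1/M$, then $\beta\asymp1$ and $\|B^{(n)}\|_v\lesssim M^n\bar\delta_K^{-3/2}$. In that case $\rho_k\lesssim(N\bar\delta_K^3)^{-1/2}\to0$.

\subsection{Necessity}

Suppose $\rho_k\gtrsim1$ along a subsequence. Let $t_0$ maximize $\|B_t\|_v$ on $[0,\eps_0]$. Norms on polynomials of degree at most $2K$ are equivalent, so $\varsigma:=\|B_{t_0}\|_v/(\sqrt N\beta)\asymp\rho_k$. By \eqref{eq:shape}, \eqref{eq:Lclt} and \eqref{eq:local}, the variable
\[
\frac{\hat\eta(\theta_k+dt_0)-\hat\eta(\theta_k)}{\beta\varsigma}
\]
is the sum of a bounded term and an asymptotically standard Gaussian term. It is therefore below $-1$ with probability bounded away from zero.

If $\hat t\to0$ in probability, then \eqref{eq:local} gives $(\hat\eta(\hat\theta_k)-\hat\eta(\theta_k))/(\beta\varsigma)=\oP(1)$. This contradicts the minimality of $\hat\theta_k$. So $\rho_k\to0$ is necessary, and both theorems are proved. \hfill$\square$

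\section{Proof of Theorem~\ref{th:cluster}}
\label{app:cluster}

Let $A^+=(A^*A)^{-1}A^*$. The $k$-th diagonal entry of $(A^*A)^{-1}$ is the inverse squared distance from $a(\theta_k)$ to the span of the other columns. Lemma~\ref{lem:geom} thus gives $\|A^+\|\asymp\alpha^{1-K}$. Hence $\lambda_K\asymp p\alpha^{2K-2}$. By \eqref{eq:shape}, $\beta_k\asymp\alpha^{2K}$.

Fix $k$ and let $\boldsymbol\ell(t)=A^+a(\theta_k+d_kt)$. The nodes $t_l=(\theta_l-\theta_k)/d_k$ are bounded and separated, and we may assume that they converge. At $t_l$, the vector $\boldsymbol\ell$ equals the $l$-th canonical vector. Moreover $\|\boldsymbol\ell^{(n)}\|\lesssim\alpha^{n+1-K}\to0$ for $n\ge K$. So $\boldsymbol\ell$ and its derivatives converge, uniformly on bounded sets, to those of the vector $\boldsymbol\ell_\infty$ of Lagrange polynomials of the limiting nodes.

\emph{Part (a).} Since $\delta_K\gtrsim1$, we have $v_j\asymp1/\lambda_j$ and $v_{ij}\asymp1/(\lambda_i\lambda_j)$. The identity $U\Lambda^{-1}U^*=A^{+*}P^{-1}A^+$ then gives
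\[
\|B\|_v\asymp p^{-1}\|A^+BA^{+*}\|_F+p^{-1/2}\|\Pi BA^{+*}\|_F .
\]
For $B=B(\theta_k+d_kt)$, the two matrices on the right are $\boldsymbol\ell\boldsymbol\ell^*$ and $\mathbf r\boldsymbol\ell^*$. The first converges to a nonconstant polynomial of degree $2K-2$. By \eqref{eq:rder}, the derivatives of the second are $O(\alpha^K)$. Therefore
\[
\frac1{\sqrt N\,p\alpha^{2K}}\lesssim\rho_k\lesssim\frac1{\sqrt N\,p\alpha^{2K}}+\frac1{\sqrt{Np\alpha^{2K}}},
\]
and Theorem~\ref{th:G} proves (a).

\emph{Part (b).} By \eqref{eq:rep},
\[
\hat\eta^{(t)}=\eta+b^*(I-XX^*)b-\frac2{\sqrt M}\Re\, b^*XTJ_\Gamma\xi-\frac1M\|TJ_\Gamma\xi\|^2 .
\]
By Proposition~\ref{prop:above}(c), the second term equals $(1+\oP(1))\,p^{-1}\boldsymbol\ell^*Q\boldsymbol\ell$ uniformly, where $Q$ is a deterministic matrix with eigenvalues $\asymp1$. For bounded $t$, we have $\|TX^*b\|^2\le b^*(I-XX^*)b=\OP(1/p)$. By \eqref{eq:rder} and integration of $\xi'$, we also have $\sup\|\xi\|=\OP(\alpha^K)$ there. Hence, uniformly for bounded $t$,
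\[
\hat\eta^{(t)}=\eta+p^{-1}\boldsymbol\ell^*Q\boldsymbol\ell+\oP(\alpha^{2K}+1/p).
\]
If $p\alpha^{2K}\to\infty$, the term $\eta$ dominates, and \eqref{eq:shape} shows that source $k$ is resolved.

If $p\alpha^{2K}\to0$, then along a subsequence $p\,\hat\eta^{(t)}$ converges locally uniformly, in probability, to $\boldsymbol\ell_\infty^*Q_\infty\boldsymbol\ell_\infty$ with $Q_\infty$ positive definite. This polynomial has degree $2K-2$, so it has at most $K-1$ local minima. One of the $K$ nodes is therefore not a local minimum, and the corresponding source is not resolved. \hfill$\square$

\section{Proof of Theorems~\ref{th:M} and~\ref{th:Mlaw}}
\label{app:M}

Put $x=\sqrt M\,X^*b(\theta_k)$ and $\mathcal D(\theta)=a(\theta_k)^*a(\theta)$. On $\Ic_k$, the vector $a(\theta)-\mathcal D(\theta)a(\theta_k)$ has inner product $O(1/M)$ with every column of $A$. Since $A^*A\to I$, its image under $U^*$ is $O(1/M)$. By \eqref{eq:rep}, MUSIC maximizes $\|m(\theta)\|$ on $\Ic_k$, where
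\begin{equation}\label{eq:m}
m(\theta)=\sqrt M\,\hat U^*a(\theta)=\mathcal D(\theta)x+TJ_\Gamma\xi(\theta)+O(M^{-1/2}).
\end{equation}
The remainder vanishes at $\theta_k$. Its first two derivatives in the variable $t=M(\theta-\theta_k)$ are also $O(M^{-1/2})$.

Let $\mathcal W=\{|\theta-\theta_k|\le(\log M)/M\}$. Outside $\mathcal W$ we have $|\mathcal D|\le\pi/\log M$. Fix $\epsilon>0$ and consider two events.

\emph{The event $\|x\|^2\ge(1+\epsilon)\log M$.} By Lemma~\ref{lem:noise}(a), $\|m\|\le((1+\epsilon)^{-1/2}+\oP(1))\|x\|$ on $\Ic_k\setminus\mathcal W$. By Lemma~\ref{lem:noise}(b), $\|m\|=(|\mathcal D|+\oP(1))\|x\|$ on $\mathcal W$. So $|\mathcal D(\hat\theta_k^{(t)})|=1-\oP(1)$, which means that $\hat t=M(\hat\theta_k^{(t)}-\theta_k)=\oP(1)$ on this event.

\emph{The event $\|x\|^2\le(1-\epsilon)\log M$.} Here $\|m\|^2\le(1-\epsilon+\oP(1))\log M$ on $\mathcal W$. Since $b(\theta_k)$ is a unit vector, the smallest singular value of $X$ is at most $\|x\|/\sqrt M$. So $\|T\|=1-o(1)$. Apply Lemma~\ref{lem:noise}(c) with $q$ a top eigenvector of $T$, on a fixed subarc of $\Ic_k$ that avoids $\theta_k$. This gives $\sup_{\Ic_k}\|m\|^2\ge(1-\oP(1))\log M$. Hence, up to an event of vanishing probability, $|\hat t|>\log M$.

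Proposition~\ref{prop:below} with $b=b(\theta_k)$ shows that $\|x\|^2/\Omega_k$ and its reciprocal are $\OP(1)$. This proves parts (a) and (b) of Theorem~\ref{th:M}.

Now assume the hypotheses of Theorem~\ref{th:Mlaw}. Then $\|x\|^2/\Omega_k\to\mathcal G$ in law, and $\mathcal G$ has no atom. Letting $\epsilon\downarrow0$ in the two cases above gives the success probability $\Pbb(\mathcal G>\tau)$, which is the stated sum. Since $\Omega_k\gtrsim1$, the rescaled error tends to infinity on the second event.

It remains to find the law on the first event. By Proposition~\ref{prop:below}, $X=\oP(1)$, so $T=I+\oP(1)$. From here on, derivatives are taken with respect to $t$. The process $\xi$ and its derivatives are $\OP(1)$ on bounded intervals, while $\|x\|\to\infty$. Also $|\mathcal D|^2$ has second derivative $-1/6+o(1)$ at $t=0$. By \eqref{eq:m}, the second derivative of $\|m\|^2$ between $0$ and $\hat t$ is therefore $-(1+\oP(1))\|x\|^2/6$.

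At $t=0$ we have $\xi=0$, and $\mathcal D'$ is purely imaginary. So the first derivative of $\|m\|^2$ there equals $2\Re(x^*\xi')+\oP(\|x\|)$. The vector $\xi'$ is independent of $x$. It is circular Gaussian with covariance $M^{-2}\|\Pi a'(\theta_k)\|^2I\to I/12$. Consequently,
\[
\|x\|\,\hat t=12\,\Re\frac{x^*\xi'}{\|x\|}+\oP(1).
\]
Given $x$, the leading term is a centred Gaussian whose variance tends to $6$. Together with $\|x\|^2/\Omega_k\to\mathcal G$, this proves Theorem~\ref{th:Mlaw}.

Finally we prove Theorem~\ref{th:M}(c). Under \eqref{eq:logcond}, $\omega(\lambda_j)/\log N\to\infty$ for every $j$, so part (a) applies to every source. Conversely, suppose that $\lambda_1=\lambda_K$ and that \eqref{eq:logcond} fails. Along a subsequence, $N^{1/3}\delta_1\to-\infty$ and $(\log N)/\Omega_k\to\tau\in(0,\infty]$. By Theorem~\ref{th:Mlaw} if $\tau<\infty$, and by part (b) if $\tau=\infty$, source $k$ is not resolved. \hfill$\square$

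\end{document}
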